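# Understanding Task Order in In-Context Continual Learning: An Entropy Law for Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

When a prompt contains several tasks, masked attention lets the later tasks change the answers to earlier ones. Li, Ding and Hu (2026) computed this forgetting for masked linear self-attention and showed that it depends on the order of the tasks. We ask how much of it survives the best order. Let $K$ be the covariance of the $T$ task vectors, $\sigma^2$ its trace, and $H(K)$ the entropy of its normalized eigenvalues. In the long-context limit, a random order has expected total forgetting $\sigma^2(\ln T+O(1))$ for every task set. We give a polynomial-time randomized algorithm that reduces this to at most $\sigma^2(H(K)+C)$. The constant $C$ does not depend on the dimension, the number of tasks or their norms. For every $K$, the bound is worst-case optimal up to the value of $C$. For Gaussian tasks it is optimal up to $O(\sigma^2\ln\ln T)$.

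## 1 Introduction

In-context learning (ICL) lets a pretrained Transformer solve a task from demonstrations in its prompt. If the prompt holds several tasks, they share one attention mechanism. A query can then receive one answer directly after its own task and another at the end of the prompt.

Li, Ding and Hu (2026) call the mean squared difference between these answers *forgetting*. They derive an exact formula for it under masked linear self-attention and observe that it changes when the same tasks are permuted. Their formula evaluates a given order. The author of a prompt is often free to choose the order, which raises the following question:

> ***How much forgetting remains under the best task order, and which property of the tasks controls it?***

We show that the controlling quantity is the entropy of the spectrum of the centered task-similarity matrix. Our contributions are as follows.

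- **An Entropy Bound.** Every task set can be ordered efficiently so that its total forgetting is at most $\sigma^2(H(K)+C)$ (Theorem 4.2).
- **Optimality for Every Spectrum.** For every $K$, some task set with covariance $K$ has total forgetting at least $\sigma^2(H(K)-C)$ in every order (Theorem 4.4).
- **Typical Tasks.** For tasks drawn from the Gaussian pretraining distribution, the entropy determines the expected optimum up to a doubly logarithmic term (Theorem 4.5).

Thus a random order depends only on the total variance of the tasks, while a good order also exploits how that variance is spread over directions.

## 2 Related Work

**In-context learning with changing tasks.** Zhang, Frei and Bartlett (2024) identified the weights that linear self-attention learns from single-task prompts. Li, Ding and Hu (2026) apply those weights to task sequences, and we use their model unchanged. Qin, Jiang and Zhu (2026) and Dudley et al. (2026) study adaptation to drift and to change points. These works take the sequence as given.

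**Task order in continual learning.** For learners that update their parameters, the effect of order is analyzed by Evron et al. (2022), Lin et al. (2023), Li and Hiratani (2025), and Cao, Cheng and Shen (2026). There, forgetting comes from products of update operators. Here it comes from running averages, so the optimization problem is different.

**Rearrangement and thinning.** The Steinitz problem asks for an order of zero-sum vectors of norm at most $R$ in $\mathbb R^d$ that keeps all partial sums small. Banaszczyk (2012) obtained the bound $O(R\sqrt{d+\ln T})$, and Dutta, Jha and Jiang (2026) nearly matched it constructively. A recent preprint obtains the optimal $O(R\sqrt d)$ (OpenAI, 2026). Applied directly, this optimal bound gives total forgetting $O(R^2\sqrt d)$. Our bound is at most $\sigma^2(\ln d+C)$, and $\sigma\le R$. We do not improve the bound on the largest partial sum.

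Herding and thinning also approximate a mean by equally weighted points (Chen, Welling and Smola, 2010; Harvey and Samadi, 2014; Dwivedi and Mackey, 2024). The closest spectral result is that of Carrell et al. (2025). They bound the error of a subset of prescribed size through the Gram spectrum and the largest norm, up to constant factors. Our bound sums over all prefixes of one order, does not involve the largest norm, and has the exact leading constant.

**Sources of the techniques.** Recursive halving by signing differences of pairs is standard in thinning. Our signing step combines orthogonal rounding in the style of Babai (1986) with the augmented vectors of Harshaw et al. (2024). Its analysis adapts the elliptical potential argument (Abbasi-Yadkori, Pál and Szepesvári, 2011). We merge orders by Jefferson's apportionment rule (Balinski and Young, 1982). The number $e^{H(K)}$ is the effective rank of Roy and Vetterli (2007), which for a similarity matrix is also called the Vendi score (Friedman and Dieng, 2023).

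## 3 Preliminaries

**Notation.** We write $[T]=\{1,\dots,T\}$ and use $\preceq$ for the positive semidefinite order. The letter $C$ denotes a universal constant that may change from line to line.

### 3.1 Masked Linear Attention on a Task Sequence

Task $i\in[T]$ has a weight $w_i\in\mathbb R^d$ and $M$ examples $(x,y)$, where $x\sim\mathcal N(0,\Lambda)$, $\Lambda\succ0$ and $y=\langle w_i,x\rangle$. All inputs are independent. Let $S_i$ be the sum of $xy$ over these examples, and let $\mu_i=\Lambda w_i$ and $\Sigma_i$ be the mean and covariance of $xy$. For pretraining length $N$, put $\Gamma=(1+\frac1N)\Lambda+\frac1N\operatorname{tr}(\Lambda)I$.

An order is a permutation $\pi$ that places task $\pi(t)$ at position $t$. By Theorems 4.3 and 4.4 of Li, Ding and Hu (2026), the predictions for a query $x\sim\mathcal N(0,\Lambda)$ after position $t$ and at the end of the prompt are
$$
\hat y_t=\frac{x^\top\Gamma^{-1}\sum_{s\le t}S_{\pi(s)}}{t(M+1)},\qquad
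\hat Y_t=\frac{x^\top\Gamma^{-1}\sum_{s\le T}S_{\pi(s)}}{T(M+1)+1}. \tag{1}
$$

### 3.2 Forgetting and the Task Spectrum

**Definition 3.1 (Total Forgetting).** Let
$$
\mathcal F^M(\pi)=\sum_{t=1}^T\mathbb E(\hat Y_t-\hat y_t)^2,\qquad \mathcal F(\pi)=\lim_{M\to\infty}\mathcal F^M(\pi).
$$

The average forgetting of Li, Ding and Hu is $\mathcal F^M/T$. The limit $\mathcal F$ is the part that longer contexts do not remove.

Define the *task vectors* $u_i=\Lambda^{1/2}\Gamma^{-1}\mu_i$, with mean $\bar u$. Their inner products are the task similarities $h_{ij}=\operatorname{tr}(\mu_i\mu_j^\top\Gamma^{-2}\Lambda)$ of that paper. The map $w_i\mapsto u_i$ is invertible, so any vectors in $\mathbb R^d$ can occur. We assume that they are not all equal.

**Definition 3.2 (Task Covariance and Entropy).** Let
$$
K=\frac1T\sum_{i=1}^T(u_i-\bar u)(u_i-\bar u)^\top,\qquad \sigma^2=\operatorname{tr}K .
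$$
For a nonzero $A\succeq0$ with positive eigenvalues $\lambda_k$, let
$$
H(A)=\sum_k\frac{\lambda_k}{\operatorname{tr}A}\ln\frac{\operatorname{tr}A}{\lambda_k}.
$$

We always have $0\le H(K)\le\ln\operatorname{rank}K\le\ln\min(d,T-1)$.

## 4 Main Results

We first record what arbitrary and random orders achieve. We then bound the forgetting of the best order from above and from below. All proofs are in the appendix.

### 4.1 Arbitrary and Random Orders

**Lemma 4.1 (Baselines).** Let $\bar u_t=\frac1t\sum_{s\le t}u_{\pi(s)}$ and $\nu=\max_i\{\|u_i\|^2+\operatorname{tr}(\Sigma_i\Gamma^{-2}\Lambda)\}$.

(a) Every order satisfies
$$
\mathcal F(\pi)=\sum_{t=1}^T\|\bar u_t-\bar u\|^2,\qquad
\Big|\mathcal F^M(\pi)-\big(\tfrac M{M+1}\big)^2\mathcal F(\pi)\Big|\le\frac{\nu(7+\ln T)}M .
$$

(b) Every order has $\mathcal F(\pi)\le4T\sigma^2$. A uniformly random order has $\mathbb E\mathcal F(\pi)=\sigma^2\frac T{T-1}\sum_{t=2}^T\frac1t$.

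(c) Let $G_t$ be the limit as $M,N\to\infty$ of the generalization error $\mathbb E(\hat y_t-\langle w_{\pi(t)},x\rangle)^2$. In this limit, every order has $G_1=0$ and $\sum_{t=2}^T\frac t{t-1}G_t=T\sigma^2$.

Part (c) says that a weighted total of the generalization errors is the same for all orders. Of the two metrics, only forgetting can change by more than a factor of two.

### 4.2 The Best Order

**Theorem 4.2 (Entropy Bound).** There is a randomized algorithm that, given the similarities $(h_{ij})$ of any task set, uses $\operatorname{poly}(T)$ real arithmetic operations and returns an order $\pi$ with
$$
\mathbb E\,\mathcal F(\pi)\le\sigma^2\big(H(K)+C\big).
$$
In particular, $\min_\pi\mathcal F(\pi)\le\sigma^2(H(K)+C)$.

**Remark 4.3.** The theorem is a rearrangement form of Hardy's inequality. Any vectors $v_1,\dots,v_T$ in a Hilbert space, with sum zero and covariance $K$, have an order in which
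$$
\sum_{t=1}^T\Big\|\frac1t\sum_{s\le t}v_{\pi(s)}\Big\|^2\le\frac{H(K)+C}{T}\sum_{i=1}^T\|v_i\|^2 .
$$
For a fixed order, Hardy's inequality has the factor $4$ in place of $(H(K)+C)/T$. The result therefore applies to any learner whose limiting prediction is the average of its single-task predictions, such as pooled least squares.

Theorem 4.2 has three consequences.

**(1) *Number of Tasks.* Total forgetting need not grow with the number of tasks.** The best order has total forgetting at most $\sigma^2(\ln d+C)$ for every $T$. This holds even when a few tasks lie very far from the rest.

**(2) *Task Similarity.* A direction of variance $\lambda_k$ is charged $\lambda_k\ln(\sigma^2/\lambda_k)$.** Suppose the centered task vectors have equal length. Until $t\approx\sigma^2/\lambda_k$, our bound for that direction is the random-order cost $\lambda_k/t$. Afterwards it decays like $t^{-2}$, up to logarithms (Lemma A.3). The entropy is the sum of these truncated harmonic series.

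**(3) *Context Length.* Logarithmically many examples per task suffice.** If $M\ge(\nu/\sigma^2)\ln T$, then Lemma 4.1(a) gives the same bound for $\mathcal F^M$, with a larger $C$.

### 4.3 Lower Bounds

**Theorem 4.4 (Optimality for Every Spectrum).** Let $K\succeq0$ be any $d\times d$ matrix of rank $r\ge1$ and trace $\sigma^2$, and let $T>r$. There are $T$ tasks with task covariance exactly $K$ for which every order satisfies
$$
\mathcal F(\pi)\ge\sigma^2\Big(H(K)-12-\frac{r\ln T}T\Big).
$$

The construction starts from orthogonal task categories whose frequencies follow the spectrum. An order could try to gain by using some categories more often than their share. To penalize this, we give categories of similar frequency a small common component, whose variance is taken from the prescribed spectrum.

The entropy also describes random tasks. Under the pretraining distribution $w_i\sim\mathcal N(0,I_d)$, the vectors $u_i$ have covariance $K_\star=\Lambda^3\Gamma^{-2}$.

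**Theorem 4.5 (Gaussian Tasks).** Let $w_1,\dots,w_T\sim\mathcal N(0,I_d)$ be independent, with $T\ge\max(d,3)$. Then
$$
H(K_\star)-3\ln\ln T-6\ \le\ \frac{\mathbb E\min_\pi\mathcal F(\pi)}{\operatorname{tr}K_\star}\ \le\ H(K_\star)+C .
$$

### 4.4 Summary of Task-Order Effects

Theorems 4.2 and 4.4 combine into one statement.

**Corollary 4.6 (Entropy Law).** Let $K\succeq0$ have rank $r\ge1$, and suppose $T>r$ and $T\ge r\ln T$. With the maximum taken over all sets of $T$ tasks with covariance $K$,
$$
\Big|\max_{\text{tasks}}\ \min_\pi\mathcal F(\pi)-\sigma^2H(K)\Big|\le C\sigma^2 .
$$

| Order | Total forgetting divided by $\sigma^2$ | Sharpness |
|---|---|---|
| Arbitrary | at most $4T$ | at least $T/2$ for two tasks repeated in two equal blocks |
| Random | $\ln T+O(1)$ in expectation | holds for every task set |
| Best | at most $H(K)+O(1)$ | attained for every $K$ |

## 5 Examples

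We illustrate the results analytically. Take $N\to\infty$, so that $K_\star=\Lambda$. For Gaussian tasks, let $\rho$ be the expected forgetting of the best order divided by that of a random order. Lemma 4.1 and Theorem 4.5 determine the behavior of $\rho$ as $d\to\infty$.

**Isotropic inputs.** If $\Lambda=I$ and $T=\lceil d^\gamma\rceil$ with $\gamma\ge1$, then $H(\Lambda)=\ln d$ and $\rho\to1/\gamma$. When $T=d$, no order beats a random one to leading order.

**Power-law inputs.** If the eigenvalues of $\Lambda$ are proportional to $1/k$, then $H(\Lambda)=\frac12\ln d+O(\ln\ln d)$. For $T=d$ this gives $\rho\to1/2$. If they are proportional to $k^{-\alpha}$ with $\alpha>1$, the entropy stays bounded and $\rho\to0$ for all $T\ge d$.

**Cancelling tasks.** The vectors $\pm e_1,\dots,\pm e_d$ have entropy $\ln d$. Placing each next to its negative gives $\mathcal F<\pi^2/8$. So the entropy is not a lower bound for every individual task set.

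## 6 Conclusion

For masked linear self-attention, the worst-case forgetting that no reordering can remove is the task variance times the entropy of the task spectrum, up to a constant multiple of the variance. The analysis covers the one-layer model and assumes that task similarities are known. The constant in Theorem 4.2 is large, and we have not optimized it. It remains open whether the optimum of each individual task set can be approximated efficiently to within $O(\sigma^2)$.

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- Babai, L. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica, 1986.
- Balinski, M., Young, H. P. *Fair Representation*. Yale University Press, 1982.
- Banaszczyk, W. On series of signed vectors and their rearrangements. Random Structures & Algorithms, 2012.
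- Cao, R., Cheng, Y., Shen, L. Formalizing forgetting: Theory of forgetting for online continual learning. arXiv:2610.14787, 2026.
- Carrell, A. M., Gong, A., Shetty, A., Dwivedi, R., Mackey, L. Low-rank thinning. ICML, 2025.
- Chen, Y., Welling, M., Smola, A. Super-samples from kernel herding. UAI, 2010.
- Dudley, C., Bi, Y., Liu, X., Oymak, S. In-context learning under regime change. arXiv:2604.16988, 2026.
- Dutta, K., Jha, A. V., Jiang, H. Near-optimal constructive bounds for $\ell_2$ prefix discrepancy and Steinitz problems via affine spectral independence. arXiv:2604.13355, 2026.
- Dwivedi, R., Mackey, L. Kernel thinning. JMLR, 2024.
- Evron, I., Moroshko, E., Ward, R., Srebro, N., Soudry, D. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- Friedman, D., Dieng, A. B. The Vendi score: A diversity evaluation metric for machine learning. TMLR, 2023.
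- Harshaw, C., Sävje, F., Spielman, D., Zhang, P. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.
- Harvey, N., Samadi, S. Near-optimal herding. COLT, 2014.
- Li, G., Ding, M., Hu, L. Understanding generalization and forgetting in in-context continual learning. ICML, 2026. arXiv:2605.28705.
- Li, Z., Hiratani, N. Optimal task order for continual learning of multiple tasks. arXiv:2502.03350, 2025.
- Lin, S., Ju, P., Liang, Y., Shroff, N. Theory on forgetting and generalization of continual learning. ICML, 2023.
- OpenAI. The Euclidean Steinitz–Bergström theorem. Preprint, github.com/openai/math, 2026.
- Qin, Z., Jiang, J., Zhu, Z. Learning to adapt: In-context learning beyond stationarity. arXiv:2604.10946, 2026.
- Roy, O., Vetterli, M. The effective rank: A measure of effective dimensionality. EUSIPCO, 2007.
- Welford, B. P. Note on a method for calculating corrected sums of squares and products. Technometrics, 1962.
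- Zhang, R., Frei, S., Bartlett, P. L. Trained transformers learn linear models in-context. JMLR, 2024.

## A Useful Lemmas

Write $\eta(x)=x\ln(1/x)$ and $\mathcal E(A)=\operatorname{tr}(A)H(A)$, with $\eta(0)=0$ and $\mathcal E(0)=0$. We use three standard matrix facts.

- The function $\ln\det$ is concave and increasing on positive definite matrices.
- For $A,B\succeq0$, we have $\det(I+A+B)\le\det(I+A)\det(I+B)$.
- The von Neumann entropy $H$ is concave on positive semidefinite matrices of trace one. Hence $\mathcal E$ is concave and homogeneous, and $\mathcal E(A)+\mathcal E(B)\le\mathcal E(A+B)$.

**Lemma A.1 (Apportionment).** Given finitely many weights $p_j>0$, list the numbers $s/p_j$ for $s=1,2,\dots$ in nondecreasing order, breaking ties by $j$. Say that $s/p_j$ has type $j$. Let $x_t$ be the $t$-th entry, and let $n_j(t)$ count the entries of type $j$ among the first $t$. Then
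$$
0\le x_tp_j-n_j(t)\le\min(1,x_tp_j).
$$

*Proof.* The sorting gives $n_j(t)/p_j\le x_t\le(n_j(t)+1)/p_j$, and $n_j(t)\ge0$. $\square$

The next lemma balances every subspace at a logarithmic cost. On the orthogonal complement it pays the cost of random signs with coefficient exactly one, which is the source of the leading constant in Theorem 4.2.

**Lemma A.2 (Signing).** Given $z_1,\dots,z_m$ of norm at most $1$, one can compute in $\operatorname{poly}(m)$ operations signs $\epsilon_j\in\{\pm1\}$ such that, for all orthogonal projections $P$ simultaneously,
$$
\Big\|\sum_j\epsilon_jz_j\Big\|^2\le\sum_j\|(I-P)z_j\|^2+2\ln\det\Big(I+\sum_jPz_jz_j^\top P\Big).
$$

*Proof.* The vectors $b_j=(e_j,z_j)$ are linearly independent. We maintain $x\in[-1,1]^m$ and a set $J$ of free indices, starting from $x=0$ and $J=[m]$.

The point $\sum_{j\in J}x_jb_j$ lies in the parallelepiped $\Pi=\{\sum_{j\in J}x'_jb_j:|x'_j|\le1\}$. We work inside the span of $\Pi$. Let $b_j^\perp$ be the component of $b_j$ orthogonal to the other free vectors. The distance from the point to the nearer of the hyperplanes $x'_j=\pm1$ is $(1-|x_j|)\|b_j^\perp\|$.

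Choose the $j\in J$ that minimizes this distance, project the point orthogonally onto that hyperplane, and remove $j$ from $J$. The new point lies in $\Pi$, because the ball of that radius does. Each step is linear algebra on the Gram matrix.

The move is a multiple of $b_j^\perp$ with coefficient in $[-1,1]$. Later moves lie in the span of the remaining free vectors and are therefore orthogonal to it. After $m$ moves, $x$ is a sign vector $\epsilon$. Relabel so that the indices were removed in the order $m,\dots,1$. Then
$$
m+\Big\|\sum_j\epsilon_jz_j\Big\|^2=\Big\|\sum_j\epsilon_jb_j\Big\|^2\le\sum_jq_j,\qquad q_j=\operatorname{dist}\big(b_j,\operatorname{span}(b_1,\dots,b_{j-1})\big)^2 .
$$

Now fix $P$, and define $q'_j$ in the same way from $b'_j=(e_j,(I-P)z_j)$. These vectors are linearly independent and are images of the $b_j$ under a linear contraction. So $0<q'_j\le q_j\le2$, and
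$$
q_j-q'_j\le q_j\ln(q_j/q'_j)\le2\ln(q_j/q'_j).
$$
Let $G'$ and $G^P$ be the Gram matrices of the $(I-P)z_j$ and of the $Pz_j$. Then $\sum_jq'_j\le m+\operatorname{tr}G'$ and
$$
\prod_j\frac{q_j}{q'_j}=\frac{\det(I+G'+G^P)}{\det(I+G')}\le\det(I+G^P)=\det\Big(I+\sum_jPz_jz_j^\top P\Big).
$$
Summing over $j$ proves the claim. $\square$

**The procedure Split.** The input is a block of $b$ consecutive positions and $b$ vectors of norm at most $1$. If $b=1$, place the vector. Otherwise let $m=\lfloor b/2\rfloor$ and proceed as follows.

1. If $b$ is odd, put a uniformly random vector in the middle position.
2. Group the other vectors into uniformly random pairs $(y_j,y'_j)$.
3. Apply Lemma A.2 to $z_j=(y_j-y'_j)/2$, and draw one independent fair sign $\xi$.
4. If $\xi\epsilon_j=1$, send $y_j$ to the first $m$ positions and $y'_j$ to the last $m$. Otherwise do the reverse.
5. Recurse on both sides with fresh randomness.

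Define the nondecreasing function $\phi$ by $\phi(x)=x$ for $0\le x<1$ and $\phi(x)=10(1+\ln x)^2$ for $x\ge1$.

**Lemma A.3 (Prefixes of Split).** Let $v_1,\dots,v_n$ have norm at most $1$ and mean $\bar v$. Let $a_k$ be the eigenvalues of $A=\frac1n\sum_iv_iv_i^\top$. For the order $\pi$ returned by Split, put $D_s=\sum_{i\le s}(v_{\pi(i)}-\bar v)$. Then for $1\le s\le n$,
$$
\mathbb ED_s=0,\qquad \mathbb E\|D_s\|^2\le\sum_k\phi(sa_k)+2(1+\ln s).
$$

*Proof.* Since $D_n=0$, we may assume $s<n$.

**Step 1: an exact decomposition.** Give every position the mean of the vectors in its current block. Track the sum of these values over the first $s$ positions, minus $s\bar v$. This quantity starts at $0$ and ends at $D_s$. It changes only when we split a block containing both $s$ and $s+1$. These blocks $B$ form a deterministic chain, along which $m_B=\lfloor|B|/2\rfloor$ at least halves at each step.

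For such a block, let $Z_B=\sum_j\epsilon_jz_j$. Let $g_B$ be its middle vector minus the block mean, with $g_B=0$ if $|B|$ is even. The means of the left and right sides differ from the block mean by
$$
(\xi Z_B-g_B/2)/m_B\quad\text{and}\quad(-\xi Z_B-g_B/2)/m_B .
$$
Let $\delta_B=\min(|B\cap[s]|,|B\setminus[s]|)$, so that $\delta_B\le\min(m_B,s)$. Splitting $B$ preserves the total over $B$. It therefore changes the tracked sum by $(\delta_B/m_B)(\xi Z_B\mp g_B/2)$, where the sign depends only on $B$ and $s$.

Given the earlier splits, $g_B$ has mean zero and $\xi$ is independent of $(Z_B,g_B)$. So the changes are martingale differences, $\mathbb ED_s=0$, and
$$
\mathbb E\|D_s\|^2=\sum_B\theta_B\Big(\mathbb E\|Z_B\|^2+\tfrac14\mathbb E\|g_B\|^2\Big),\qquad \theta_B=\frac{\delta_B^2}{m_B^2}\le\min\Big(1,\frac{s^2}{m_B^2}\Big). \tag{2}
$$
The weights $\theta_B$ depend only on $n$ and $s$. Apply (2) to $n$ orthonormal vectors, for which $\|Z_B\|^2=m_B/2$ and $\|D_s\|^2=s(1-s/n)$. This yields
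$$
\sum_B\theta_Bm_B/2\le s. \tag{3}
$$

**Step 2: one block.** Because of $\xi$, each vector in a block of size $b$ goes to each side with probability $m/b$. By induction, it lies in a given block of size $b$ with probability $b/n$. Hence $\mathbb E\sum_{v\in B}vv^\top=bA$. Writing $\bar v_B$ for the block mean, the random pairing gives
$$
\mathbb E\sum_jz_jz_j^\top=\frac m{2(b-1)}\,\mathbb E\sum_{v\in B}(v-\bar v_B)(v-\bar v_B)^\top\preceq\frac{mb}{2(b-1)}A\preceq\frac{m+1}2A .
$$
Let $P$ project onto the eigenvectors of $A$ with $sa_k\ge1$, and let $\tau\le1$ be the sum of the other eigenvalues. Lemma A.2, Jensen's inequality and $(m+1)/2\le m$ give
$$
\mathbb E\|Z_B\|^2\le\frac{m_B+1}2\,\tau+2\sum_{k:\,sa_k\ge1}\ln(1+m_Ba_k).
$$
Also $\mathbb E\|g_B\|^2\le1$. By (2) and (3),
$$
\mathbb E\|D_s\|^2\le s\tau+\frac34\sum_B\theta_B+2\sum_{k:\,sa_k\ge1}\ \sum_B\theta_B\ln(1+m_Ba_k). \tag{4}
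$$

**Step 3: summing along the chain.** Since the $m_B$ at least halve, $\sum_B\theta_B\le1+\log_2s+\frac43$. So the middle term of (4) is at most $2(1+\ln s)$.

Fix $k$ with $x=sa_k\ge1$, and divide the inner sum of (4) into three parts.

- Blocks with $m_Ba_k<1$ contribute at most $\sum m_Ba_k\le2$.
- At most $1+\log_2x$ blocks have $1/a_k\le m_B\le s$. Each contributes at most $\ln(1+x)$.
- A block with $m_B>s$ has $\ln(1+m_Ba_k)\le(m_B/s)\ln(1+x)$. These blocks contribute at most $\sum(s/m_B)\ln(1+x)\le2\ln(1+x)$.

The total is at most $2+(3+\log_2x)\ln(1+x)\le5(1+\ln x)^2$. Substituting into (4) finishes the proof. $\square$

## B Proof of Lemma 4.1

*Proof.* (a) Put $\kappa=\frac M{M+1}$, $T'=T+\frac1{M+1}$ and $\delta=1-T/T'\le\frac1{TM}$. By (1) and independence,
$$
\mathbb E(\hat Y_t-\hat y_t)^2=\kappa^2\|\bar u_t-\bar u+\delta\bar u\|^2+\frac{\kappa^2}M\sum_{s=1}^T\Big(\frac{\mathbf 1_{s\le t}}t-\frac1{T'}\Big)^2\operatorname{tr}(\Sigma_{\pi(s)}\Gamma^{-2}\Lambda).
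$$
Deleting $\delta\bar u$ changes the first term by at most $5\delta\nu$. The second term is at most $\frac\nu M(\frac1t+\frac1T)$. Summing over $t$ gives the error bound, and letting $M\to\infty$ gives the formula for $\mathcal F$.

(b) The first claim is Hardy's inequality $\sum_t(\frac1t\sum_{s\le t}c_s)^2\le4\sum_sc_s^2$ with $c_s=\|u_{\pi(s)}-\bar u\|$. For the second, sampling without replacement gives $\mathbb E\|\bar u_t-\bar u\|^2=\sigma^2\frac{T-t}{t(T-1)}$, which we sum over $t$.

(c) In this limit $u_i=\Lambda^{1/2}w_i$ and $G_t=\|\bar u_t-u_{\pi(t)}\|^2$. Put $Q_t=\sum_{s\le t}\|u_{\pi(s)}-\bar u_t\|^2$. The identity of Welford (1962) reads $Q_t-Q_{t-1}=\frac t{t-1}G_t$. The claim follows from $Q_1=0$ and $Q_T=T\sigma^2$. $\square$

## C Proof of Theorem 4.2

*Proof.* Scale so that $\sigma=1$, and put $v_i=u_i-\bar u$. We group the tasks by length, order each group with Split, and merge the groups.

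**Step 1: the algorithm.** Let $I_0=\{i:\|v_i\|\le1\}$ and $I_j=\{i:2^{j-1}<\|v_i\|\le2^j\}$ for $j\ge1$, discarding empty groups. Define
$$
p_j=\frac{|I_j|}T,\qquad c_j=4^jp_j,\qquad A_j=\frac{4^{-j}}{|I_j|}\sum_{i\in I_j}v_iv_i^\top .
$$
Then $\operatorname{tr}A_j\le1$ and $\sum_jc_jA_j=K$. Since $4^j\le1+4\|v_i\|^2$ on $I_j$, we also have $\sum_jc_j\le5$.

Run Split independently on each family $\{2^{-j}v_i:i\in I_j\}$. Form the list of Lemma A.1 with weights $p_j$. Its first $T$ entries are those that do not exceed $T$, and exactly $|I_j|$ of them have type $j$. When entry $t$ has type $j$, place the next task of group $j$ at position $t$. All steps use only inner products and take $\operatorname{poly}(T)$ operations.

By Lemma A.1 and the Cauchy–Schwarz inequality,
$$
0\le x_t-t\le\sum_j\sqrt{x_tp_j}=\sqrt{x_t}\sum_j2^{-j}\sqrt{c_j}\le3\sqrt{x_t}.
$$
Hence $\sqrt{x_t}\le\sqrt t+3$, and
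$$
t\le x_t\le t+15\sqrt t\le16t. \tag{5}
$$

Let $\bar v_j$ be the mean of the $v_i$ in group $j$. Let $D^j_s$ be the sums of Lemma A.3 for the rescaled group, with $D_0^j=0$. Since $\sum_jp_j\bar v_j=0$,
$$
\sum_{s\le t}v_{\pi(s)}=b_t+\sum_j2^jD^j_{n_j(t)},\qquad b_t=\sum_j\big(n_j(t)-x_tp_j\big)\bar v_j .
$$
The counts $n_j(t)$ and the vector $b_t$ are deterministic. The remaining terms are independent and have mean zero. Therefore
$$
\mathbb E\mathcal F(\pi)=\sum_t\frac{\|b_t\|^2}{t^2}+\sum_j4^j\sum_t\frac{\mathbb E\|D^j_{n_j(t)}\|^2}{t^2}. \tag{6}
$$

**Step 2: the cost of merging.** By Lemma A.1 and (5), $\|b_t\|\le\sum_j2^j\min(1,16tp_j)$. The function $\min(1,16tp)/t$ is nonincreasing in $t$. So the first sum in (6) is at most
$$
\sum_{i,j}2^{i+j}\int_0^\infty\frac{\min(1,16tp_i)\min(1,16tp_j)}{t^2}\,dt
=16\sum_{i,j}2^{i+j}\min(p_i,p_j)\Big(2+\Big|\ln\frac{p_i}{p_j}\Big|\Big).
$$
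Since $2+\ln y\le4y^{1/4}$ for $y\ge1$, we have $\min(p_i,p_j)(2+|\ln(p_i/p_j)|)\le4p_i^{1/4}p_j^{3/4}$, whichever of $p_i,p_j$ is smaller. By symmetry it suffices to sum over $i\le j$, where
$$
2^{i+j}p_i^{1/4}p_j^{3/4}=2^{-(j-i)/2}c_i^{1/4}c_j^{3/4}\le2^{-(j-i)/2}(c_i+c_j).
$$
As $\sum_jc_j\le5$, the first sum in (6) is at most $C$.

**Step 3: the cost of one group.** For $0<c\le16$, the function $(1+\ln ct)^2/t^2$ is nonincreasing on $t\ge1/c$. Comparison with its integral gives
$$
\sum_{t\ge1/c}\frac{(1+\ln ct)^2}{t^2}\le c^2+5c\le21c. \tag{7}
$$
Fix $j$, write $p=p_j$, and let $a_k$ be the positive eigenvalues of $A_j$. Recall that $n_j(t)\le x_tp$. Thus $D^j_{n_j(t)}=0$ unless $x_tp\ge1$, which forces $t\ge1/(16p)$. When $x_tp\ge1$, Lemma A.3 gives
$$
\mathbb E\|D^j_{n_j(t)}\|^2\le\sum_k\phi(x_tpa_k)+2\big(1+\ln(16pt)\big).
$$
Divide by $t^2$ and sum over these $t$. There are three kinds of terms.

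- The last term contributes at most $Cp$, by (7) with $c=16p$.
- For each $k$, the times with $x_tpa_k\ge1$ contribute at most $Cpa_k$, by (5) and (7) with $c=16pa_k$.
- The other times satisfy $1/(16p)\le t<1/(pa_k)$. By (5), they contribute at most $pa_k\sum_t(t^{-1}+15t^{-3/2})\le pa_k(\ln(1/a_k)+C)$.

Moreover, $\sum_k\eta(a_k)=\mathcal E(A_j)+\eta(\operatorname{tr}A_j)\le\mathcal E(A_j)+1$. So group $j$ contributes at most $c_j(\mathcal E(A_j)+C)$ to (6).

**Step 4: combining the groups.** By homogeneity and superadditivity of $\mathcal E$,
$$
\mathbb E\mathcal F(\pi)\le\sum_j\mathcal E(c_jA_j)+C\le\mathcal E(K)+C=H(K)+C. \qquad\square
$$

## D Proof of Theorem 4.4

*Proof.* Scale so that the positive eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ of $K$ sum to $1$. Put $\lambda_k=0$ for $k>r$.

**Step 1: a dominated spectrum suffices.** Suppose that $T$ vectors, in any dimension, satisfy the claimed lower bound. Suppose also that the $k$-th largest eigenvalue of their covariance is at most $\lambda_k$ for every $k$.

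Let $G_0$ be their centered Gram matrix. Choose orthonormal eigenvectors $b_1,\dots,b_{T-1}$ of $G_0$ in $\mathbf 1^\perp$, in decreasing order of eigenvalue. Then $G=T\sum_{k\le r}\lambda_kb_kb_k^\top\succeq G_0$. If $o_k$ are the corresponding orthonormal eigenvectors of $K$, the columns of $\sum_{k\le r}\sqrt{T\lambda_k}\,o_kb_k^\top$ have mean zero, covariance $K$ and Gram matrix $G$.

Total forgetting equals $\sum_tt^{-2}\mathbf 1_{\pi([t])}^\top G\,\mathbf 1_{\pi([t])}$, which is monotone in $G$. So these columns also satisfy the bound.

**Step 2: the construction.** Divide the positive eigenvalues into levels. The *leader* $\ell_j$ of level $j$ is the largest eigenvalue not yet assigned, and the level contains all eigenvalues in $(\ell_j/2,\ell_j]$. Let $U_j$ be the indices of level $j$ with the leader's index removed, and let $U=\bigcup_jU_j$. Since $\ell_{j+1}\le\ell_j/2$ and $\eta(x)\le\sqrt x$,
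$$
\sum_j\eta(\ell_j)\le\sum_{j\ge1}2^{(1-j)/2}<3.5,\qquad \sum_j|U_j|\ell_j\le2. \tag{8}
$$
If $U$ is empty, then $H(K)<3.5$ and we may take $G_0=0$ in Step 1.

Otherwise, apply Lemma A.1 with weights $(\lambda_i)_{i\in U}$ at $t=T$. Put $p_i=n_i(T)/T$ and $a=T/x_T$. The weights sum to at most $1$, so $x_T\ge T$. Hence
$$
\sum_{i\in U}p_i=1,\qquad a\le1,\qquad 0\le\lambda_i-ap_i\le1/T. \tag{9}
$$
Let $P_j=\sum_{i\in U_j}p_i$. From now on, sums over levels include only those with $P_j>0$. Take orthonormal vectors $e_i$ and $f_j$. For $i\in U_j$, the task set contains $Tp_i$ copies of
$$
g_i=\sqrt a\,e_i\quad(j=1),\qquad g_i=\sqrt a\,e_i+\sqrt{\ell_j/P_j}\;f_j\quad(j\ge2).
$$

The covariance is at most $\sum_ip_ig_ig_i^\top$, which is block diagonal over the levels. Block $1$ has eigenvalues $ap_i\le\lambda_i$. For $j\ge2$, block $j$ has the same nonzero eigenvalues as
$$
\operatorname{diag}(ap_i)_{i\in U_j}+\frac{\ell_j}{P_j}\big(\sqrt{p_ip_{i'}}\big)_{i,i'\in U_j}.
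$$
The second matrix has rank one and norm $\ell_j$. So the top eigenvalue is at most $2\ell_j\le\ell_{j-1}$. By interlacing, the others are bounded by the numbers $\lambda_i$ for distinct $i\in U_j$. No eigenvalue of $K$ is used twice in these comparisons, so the spectral condition of Step 1 holds.

**Step 3: every prefix is far from the mean.** Fix an order and a position $t$. Let $m_i$ count the copies of $g_i$ among the first $t$ tasks. Put $y_i=m_i-tp_i$ and $Y_j=\sum_{i\in U_j}y_i$. Since $\sum_iy_i=0$, the squared norm of the centered prefix sum is
$$
\Big\|\sum_iy_ig_i\Big\|^2=\sum_jL_j(t),\qquad L_j(t)=a\sum_{i\in U_j}(y_i^2-y_i)+\mathbf 1_{j\ge2}\frac{\ell_j}{P_j}Y_j^2 .
$$
Let $t_j=a/\ell_j$. Some $i\in U_j$ has $p_i\ge1/T$, and $ap_i\le\ell_j$. Therefore $t_j\le T$.

For $t>t_j$, we use $y^2-y\ge-\frac14$ and $\sum_{t>t_j}t^{-2}\le2/t_j$. With (8), this gives
$$
\sum_j\sum_{t_j<t\le T}\frac{L_j(t)}{t^2}\ge-\frac12\sum_j|U_j|\ell_j\ge-1 .
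$$

For $t\le t_j$, we use that $m_i$ is an integer. Then $m_i^2\ge m_i$, so $y_i^2-y_i\ge tp_i-2tp_im_i$. Since $ap_i\le\ell_j$,
$$
a\sum_{i\in U_j}(y_i^2-y_i)\ge atP_j-2t\ell_j\sum_{i\in U_j}m_i .
$$
For $j=1$, the last sum is at most $t$, so $L_1(t)\ge atP_1-2t^2\ell_1$. For $j\ge2$, we write it as $tP_j+Y_j$ and complete the square:
$$
L_j(t)\ge atP_j-2t^2\ell_jP_j-2t\ell_jY_j+\frac{\ell_j}{P_j}Y_j^2\ge atP_j-3t^2\ell_jP_j .
$$
Divide by $t^2$ and sum, using $\sum_{t\le t_j}1/t\ge\ln t_j$ and $t_j\ell_j=a\le1$. Together with the range $t>t_j$, we obtain
$$
\mathcal F(\pi)\ge\sum_jaP_j\ln\frac a{\ell_j}-6\ge\sum_{i\in U}ap_i\ln\frac1{\lambda_i}-7.1 .
$$
The last step uses $\ell_j<2\lambda_i$ for $i\in U_j$, and $\eta(a)\le1/e$.

**Step 4: recovering the entropy.** By (9),
$$
(\lambda_i-ap_i)\ln(1/\lambda_i)\le\eta(\lambda_i-ap_i)\le(1+\ln T)/T .
$$
Combining this with (8) and $r<T$ gives
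$$
\mathcal F(\pi)\ge H(K)-3.5-\frac{r(1+\ln T)}T-7.1\ge H(K)-12-\frac{r\ln T}T. \qquad\square
$$

## E Proof of Theorem 4.5

*Proof.* Scale so that $\operatorname{tr}K_\star=1$, and let $\lambda_k$ be its eigenvalues. We have $\mathbb EK=\frac{T-1}TK_\star$. The upper bound follows from Theorem 4.2 and Jensen's inequality for $\mathcal E$.

For the lower bound, put $L=\ln T\ge1$. Let $P_t$ project onto the eigenvectors with $\lambda_k\le1/(tL^3)$, and let $\tau_t$ be the sum of those eigenvalues. For a fixed set $A\subset[T]$ of size $t<T$, the sum $\sum_{i\in A}(u_i-\bar u)$ is a centered Gaussian with covariance $t(1-t/T)K_\star$. Define
$$
X_A=\frac{\|P_t\sum_{i\in A}(u_i-\bar u)\|^2}{t(1-t/T)} .
$$
Since $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, every $\beta>0$ satisfies
$$
\mathbb Ee^{-\beta X_A}=\prod_{\lambda_k\le1/(tL^3)}(1+2\beta\lambda_k)^{-1/2}\le\exp\Big(-\beta\tau_t+\frac{\beta^2}{tL^3}\Big).
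$$
There are at most $e^{tL}$ sets of size $t$. Jensen's inequality with $\beta=tL^2$ gives
$$
\mathbb E\min_{|A|=t}X_A\ge-\frac1\beta\ln\sum_{|A|=t}\mathbb Ee^{-\beta X_A}\ge\tau_t-\frac2L .
$$
Every order satisfies $\|\bar u_t-\bar u\|^2\ge(\frac1t-\frac1T)\min_{|A|=t}X_A$. Using $\sum_{t\le T}1/t\le2L$, we get
$$
\mathbb E\min_\pi\mathcal F(\pi)\ge\sum_{t=1}^T\frac{\tau_t}t-5\ge\sum_k\lambda_k\ln\min\Big(T,\frac1{\lambda_kL^3}\Big)-5 .
$$
Finally, $\lambda\ln\min(T,1/\lambda)\ge\eta(\lambda)-1/T$ for $0<\lambda\le1$. The right side is therefore at least $H(K_\star)-3\ln L-d/T-5$, and $d\le T$. $\square$
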